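# Restricted Isometry without Efficient Recovery: A Conditional Lower Bound for Low-Rank Plus Sparse Matrices with Reduced Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection of dimension $O((nr+s)\log n)$ has the restricted isometry property (RIP) on all sums of a rank-$r$ matrix and an $s$-sparse matrix of size $n\times n$. Assuming that continuous learning with errors is exponentially hard, we prove that efficient and stable recovery of such sums can nevertheless require all $n^2$ measurements. For every $\beta\in(0,1/2)$ and $C\ge1$, we construct $c>0$ and a random matrix $M=L+S$, where $L$ is incoherent of rank at most $n^\beta$ and $S$ has at most $n^{1-c}$ nonzero entries in each row and column. Circuits of size $n^C$ reading $n^c$ digits of each entry cannot tell $M$ from a Gaussian matrix. At noise level $2^{-n^c}$, a set of $O(n^{2-c}\log n)$ measurements determines $M$ to within $8n2^{-n^c}$. Yet every scheme of size $n^C$ taking $n^2-p$ measurements, even adaptively, has error at least $\sqrt p/10$ with probability at least $0.9$. The exponent $c$ depends on $\beta$ and $C$.

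## 1. Introduction

Many data matrices in video, imaging, and statistics are the sum of a low-rank part and a sparse part. Principal component pursuit separates the two parts by convex programming when the first is incoherent and the second is randomly located [1] or sufficiently sparse [2, 3]. Ganesh et al. [4] and Wright et al. [5] showed that, for random supports, a reduced set of linear measurements is enough. You, Wan, and Xu [6] studied an isometry inequality for the measurement operator in this setting and used it to choose the parameter of a strongly convex program from the observations.

An isometry inequality concerns the sum $M=L+S$, and it makes sense even when the parts cannot be identified. In fact it holds for all such sums simultaneously, with nearly as few measurements as there are degrees of freedom (Lemma 2). For sparse matrices alone, and for low-rank matrices alone, the corresponding inequality implies efficient and stable recovery. One would like the same conclusion for their sum. Tanner and Vary [7] give recovery guarantees without a random support when $\mu r\sqrt s$ is at most a small multiple of $n$, where $\mu$ is the incoherence. At ranks that grow with $n$, this excludes a constant fraction of errors.

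Known negative results do not settle the remaining range. They concern finding a subspace that fits many points [8], sum-of-squares proofs that no decomposition exists [9], or sparse regression with a correlated design [10]. Our decoder only has to return $M$, and it may design its own measurements. To our knowledge, no published lower bound for efficient decoders in this problem exceeds the information-theoretic one. We prove the largest possible bound, $n^2$, under a hardness assumption from lattice cryptography.

### 1.1. Contents and Notations

Matrices are real and $n\times n$, and $n$ is large. We write $\|X\|_F$, $\|X\|_*$, $\|X\|_1$, and $\|X\|_\infty$ for the Frobenius, nuclear, and entrywise norms. The operator $\mathscr P_Q$ projects onto a subspace $Q$ of dimension $q=n^2-p$, and $\mathscr P_\Omega$ keeps the entries in a set $\Omega$. The matrix $G$ has independent $N(0,1)$ entries, $\varphi$ is the standard normal density, and $\chi_p$ is the length of a standard normal vector in $\mathbb R^p$. "With high probability" means with probability $1-o(1)$.

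Let $\mathcal M(r,s)$ be the set of sums $L+S$ with $\operatorname{rank}L\le r$ and at most $s$ nonzero entries in $S$. Let $\mathcal C(r,d)$ be the set of sums in which $S$ has at most $d$ nonzero entries in every row and column, and the reduced singular value decomposition $L=U\Sigma V^T$ satisfies
$$\max_i\|U^Te_i\|_2^2\le \frac rn,\qquad \max_j\|V^Te_j\|_2^2\le \frac rn. \tag{1}$$
Then $\operatorname{rank}L\le r$ and $\|UV^T\|_\infty\le r/n$. Hence $\mathcal C(r,d)\subset\mathcal M(r,nd)$, and all three incoherence conditions of [1, 4, 5] hold with $\mu\operatorname{rank}L=r^2$.

Efficient algorithms are modeled by Boolean circuits, which may be nonuniform and may be drawn at random. By averaging, a random circuit distinguishes two distributions no better than some fixed circuit of the same size. The *advantage* of a circuit is the absolute difference of its two acceptance probabilities. A circuit reads a real number $x$ through $[x]_b$ for some $b$, where $[x]_b$ is $2^{-b}\lfloor2^bx\rfloor$ clipped to $[-2^b,2^b]$. This notation applies entrywise to matrices.

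### 1.2. Basic Problem and Main Result

The program considered in [6] is
$$\text{minimize }\ \|L\|_*+\lambda\|S\|_1+\frac{\|L\|_F^2+\|S\|_F^2}{2\tau}\quad\text{subject to }\ \mathscr P_Q(L+S)=\mathscr P_QM. \tag{2}$$
For $\tau=\infty$, the benchmark for random supports is the following.

**Theorem 1** (see [5, Theorem 2.1]). *There are numerical constants $c_1,c_2,C_1>0$ with the following property. Let $L\neq0$ be $\mu$-incoherent of rank $r\le c_1n/(\mu\log^2n)$. Let the entries of $\operatorname{sign}S$ be independent, symmetric, and nonzero with probability $\rho<c_2$. If $Q$ is an independent Haar subspace with $q\ge C_1(nr+\rho n^2)\log^2n$, then with high probability $(L,S)$ is the unique solution of (2) for $M=L+S$, $\lambda=n^{-1/2}$, and $\tau=\infty$.*

The isometry requires neither incoherence nor a random support. The next lemma is an instance of the sketching bounds for polynomial images of Zhang and Kileel [11]. We include a short proof in Section 3.

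**Lemma 2** (see [11]). *Let $r,s\ge1$ and $0<\delta<1$. If $Q$ is Haar distributed and $q\ge C_2\delta^{-2}(nr+s)\log n$ for a numerical constant $C_2$, then with high probability*
$$(1-\delta)\|M\|_F\le\frac n{\sqrt q}\|\mathscr P_QM\|_F\le(1+\delta)\|M\|_F\quad\text{for all }M\in\mathcal M(r,s). \tag{3}$$

We study noisy measurements
$$y_t=\langle A_t,M\rangle+\sigma z_t,\qquad \|A_t\|_F\le1,\qquad t=1,\dots,q, \tag{4}$$
where the $z_t$ are independent standard normal variables. Suppose that the $A_t$ form an orthonormal basis of $Q$, and that (3) holds on $\mathcal M(2r,2s)$ with $\delta=1/2$. With high probability, the true $M\in\mathcal M(r,s)$ has residual at most $2\sigma\sqrt q$. By (3), every $\hat M\in\mathcal M(r,s)$ with such a residual then satisfies
$$\|\hat M-M\|_F\le8n\sigma. \tag{5}$$

A *sensing scheme* is a circuit that receives $y_1,\dots,y_q$ and outputs an arbitrary matrix $\hat M$. The $A_t$ may be real matrices chosen in advance together with the circuit, independently of $M$. Alternatively, the circuit may compute each $A_t$ from the earlier answers. This covers every polynomial-time solver for (2), with every efficient rule for choosing $\lambda$ and $\tau$.

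Our assumption concerns continuous learning with errors (CLWE). Draw a secret $w$ uniformly from the sphere of radius $6\sqrt\ell$ in $\mathbb R^\ell$. Given $w$, *planted samples* are independent pairs
$$(x,\psi),\qquad x\sim N(0,I_\ell),\qquad \psi=\langle w,x\rangle+\xi \pmod{2\pi},\qquad \xi\sim N(0,1).$$
In *null samples*, $\psi$ is instead uniform and independent of $x$.

**Assumption 3.** *There is $a>0$ such that, for all large $\ell$, no circuit of size $2^{a\ell}$ distinguishes a sequence of planted samples from a sequence of null samples with advantage at least $2^{-a\ell}$.*

Bruna et al. [12] introduced CLWE and gave a quantum reduction to it from polynomial-factor approximation of worst-case lattice problems in the same dimension. In their normalization, our frequency is $6\sqrt{\ell/2\pi}>2\sqrt\ell$ and our noise is $1/\sqrt{2\pi}$, both within the range of that reduction. Assumption 3 is thus the counterpart of the common assumption that these lattice problems need exponential time (see, e.g., [13]). Our proofs use only the assumption as stated.

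**Theorem 4.** *Suppose that Assumption 3 holds. For every $\beta\in(0,1/2)$ and $C\ge1$ there is $c\in(0,1/2)$ such that, for all large $n$, some random matrix $M=L+S$ has the following properties.*

*(a) The matrix $L$ satisfies (1) with $r=n^\beta$, and $S$ has at most $n^{1-c}$ nonzero entries in every row and column. Moreover, $\|L\|_F\le n^{1+\beta}$.*

*(b) With $b=\lceil2n^c\rceil$, circuits of size $n^C$ distinguish $[M]_b$ from $[G]_b$ with advantage $o(1)$, uniformly over the circuits.*

Theorem 4 leads to the lower bound for recovery.

**Theorem 5.** *Suppose that Assumption 3 holds. For every $\beta\in(0,1/2)$ and $C\ge1$ there are $c\in(0,1/2)$ and random matrices $M\in\mathcal C(n^\beta,n^{1-c})$, with $\|M\|_F=(1+o(1))n$ with high probability, such that the following holds for all $\sigma\in[2^{-n^c},1]$.*

*(a) With unlimited computation, $O(n^{2-c}\log n)$ random measurements give error at most $8n\sigma$ with high probability.*

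*(b) Every sensing scheme of size $n^C$ that takes $n^2-p$ measurements, $p\ge1$, satisfies*
$$\mathbb P\{\|\hat M-M\|_F\le u\}\le\mathbb P\{\chi_p\le u\}+o(1), \tag{6}$$
*uniformly in $u\ge0$, $p$, $\sigma$, and the scheme. In particular, its error exceeds $\sqrt p/10$ with probability at least $0.9$.*

The variable $\chi_p$ is the error made by discarding $p$ coordinates of a Gaussian matrix. So an efficient decoder gains essentially nothing from the structure of $M$, even at $p=1$.

**Corollary 6.** *Suppose that Assumption 3 holds. Fix $\beta\in(0,1/2)$, let $\rho\ge n^{-o(1)}$, and let $2^{-n^{o(1)}}\le\sigma\le1$. For every polynomial-size family of schemes with $q<n^2$ and all large $n$, there is $M\in\mathcal C(n^\beta,\rho n)$ on which the error exceeds $1/10$ with probability at least $0.9$.*

This includes every constant error density. It is also hard to find even a very poor decomposition when all entries are given.

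**Corollary 7.** *Suppose that Assumption 3 holds. There is a numerical constant $\kappa_0>0$ such that $c$ and $M$ in Theorem 5 can be chosen with the following additional property. Given $[M]_b$, where $b=\lceil2n^c\rceil$, a circuit of size $n^C$ has probability $o(1)$ of producing $L'$ of rank at most $\kappa_0n$ and $S'$ with at most $\kappa_0n^2$ nonzero entries such that $\|M-L'-S'\|_F\le0.9\|M\|_F$.*

*Remark 8.* The matrix $L$ in Theorem 4 meets the incoherence and rank conditions of Theorem 1. What differs is that $S$, including its support, depends on $L$. Note also that $c$ is chosen after $C$. Each polynomial running time therefore suffers a polynomial gap, but we do not prove that one $c$ works for all running times. Nor do we treat $\sigma=0$.

### 1.3. Contributions and Organization

The contribution is Theorem 4 and its consequences. Over a finite field, a low-rank matrix plus random sparse noise is pseudorandom under the assumption that learning parity with noise is hard, as used in [14]. Over the reals, principal component pursuit removes such noise, so another mechanism is needed.

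We start from the fact that a periodic function of an inner product can be replaced by a polynomial outside a rare event. Daniely [15] used this for hardness of learning halfspaces, and Alman and Williams [16] used it to write the Walsh–Hadamard matrix as low-rank plus sparse. Related uses of CLWE in learning appear in [17, 18].

The difficulty here is that CLWE carries noise of constant size in every sample, whereas $M$ must be exactly low-rank plus sparse. We add many weak CLWE signals, one at a time, to a slowly contracting Gaussian matrix. The matrix built so far serves as the noise that hides the next signal, while the original Gaussian matrix decays to a negligible size. Rare resampling keeps the comparison distribution exactly Gaussian and costs only sparse errors.

Section 2 proves Theorem 4. Section 3 proves the remaining statements, and Section 4 concludes.

## 2. The Proof of Theorem 4

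We first prove two scalar lemmas and define $M$. We then bound its sparse part, its low-rank part, and the advantage of a circuit. Constants in $O(\cdot)$ may depend on $\beta$, $C$, and $a$.

### 2.1. Bounding the Behavior of One Step

Let $0<\epsilon\le1/2$ and $\alpha=(1-\epsilon^2/2)^{1/2}$. Let $g\sim N(0,1)$, and let $\theta$ be an independent uniform angle.

**Lemma 9.** *Let $\pi_\epsilon$ be the law of $\alpha(g+\epsilon\cos\theta)$. There is a probability measure $\omega$, with density at most $\epsilon^{-4}\varphi$, such that*
$$N(0,1)=(1-\epsilon^4)\pi_\epsilon+\epsilon^4\omega. \tag{7}$$

*Proof.* By symmetry, the density of $g+\epsilon\cos\theta$ at $y$ is
$$\varphi(y)\,\mathbb E\big[\cosh(\epsilon y\cos\theta)\,e^{-\epsilon^2\cos^2\theta/2}\big].$$
The first factor in the expectation increases with $|\cos\theta|$ and the second decreases. So the expectation is at most the product of the two means, and these satisfy
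$$\mathbb E\cosh(\epsilon y\cos\theta)=\sum_{k\ge0}\frac{(\epsilon^2y^2/4)^k}{(k!)^2}\le e^{\epsilon^2y^2/4},\qquad \mathbb Ee^{-\epsilon^2\cos^2\theta/2}\le1-\frac{\epsilon^2}4+\frac{\epsilon^4}8.$$
The density of $N(0,\alpha^{-2})$ is $\alpha\varphi(y)e^{\epsilon^2y^2/4}$, and $\alpha\ge1-\epsilon^2/4-\epsilon^4/8$. The ratio of the two densities is therefore at most $1+\epsilon^4$. After scaling by $\alpha$, we get $(1-\epsilon^4)\pi_\epsilon\le N(0,1)$ as measures. Now (7) defines $\omega$. □

The next lemma turns a noisy angle into a Gaussian variable whose mean depends on the noiseless angle. Signed kernels are used in a similar way in [19].

**Lemma 10.** *For each fixed integer $m\ge1$ there are probability densities $k_\psi$, $2\pi$-periodic in $\psi$, such that for $\xi\sim N(0,1)$ and all $\phi\in\mathbb R$,*
$$\int\big|\mathbb E\,k_{\phi+\xi}(y)-\varphi(y-\epsilon\cos\phi)\big|\,dy=O_m(\epsilon^{m+1}). \tag{8}$$
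*The function $k_\psi(y)$ is $O_m(1)$-Lipschitz in $(\psi,y)$ and is $O_m(e^{-y^2/4})$.*

*Proof.* Define
$$v_k(\psi)=2^{-k}\sum_{j=0}^k\binom kj e^{(k-2j)^2/2}\cos((k-2j)\psi).$$
Since $\mathbb E\cos(l(\phi+\xi))=e^{-l^2/2}\cos(l\phi)$, we have $\mathbb E\,v_k(\phi+\xi)=\cos^k\phi$. Let $H_k$ be the monic Hermite polynomials for the weight $\varphi$, and put
$$h_\psi(y)=\sum_{k=1}^m\frac{\epsilon^k}{k!}v_k(\psi)H_k(y).$$
Then $\varphi\,(1+\mathbb E\,h_{\phi+\xi})$ is the truncation at order $m$ of
$$\varphi(y-\epsilon\cos\phi)=\varphi(y)\sum_{k\ge0}\frac{(\epsilon\cos\phi)^k}{k!}H_k(y).$$
By orthogonality and the Cauchy–Schwarz inequality, the remainder has $L^1$ norm at most $(\sum_{k>m}\epsilon^{2k}/k!)^{1/2}\le\epsilon^{m+1}$.

The function $\varphi\,(1+h_\psi)$ has integral one. Its negative part has mass at most $\mathbb E|h_\psi(g)|^{m+1}=O_m(\epsilon^{m+1})$. Let $k_\psi$ be its positive part, normalized to have integral one. This changes the function in $L^1$ by at most twice that mass, which proves (8). The normalizing factor is at least one and is Lipschitz in $\psi$, so the remaining claims follow from the formula for $h_\psi$. □

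### 2.2. Constructing the Matrix

Put $\nu=\lceil16/\beta\rceil$. Let $C_0$ be the absolute constant in the proof of Lemma 14. We choose positive constants $K,\kappa_1,\kappa_2,c$ in this order, so that the following hold for large $n$.

1. Let $\ell=\lceil K\log n\rceil$, with $K\ge16$ so large that $2^{a\ell}\ge n^{C+C_0+3}$.

2. Let $D=2\lceil\kappa_1\ell\rceil\le\ell$, with $\kappa_1$ so small that
$$R:=(200\nu\ell/D)^D\le n^{\beta/16}. \tag{9}$$
This is possible because $\kappa_1\log(1/\kappa_1)\to0$ as $\kappa_1\to0$.

3. Let $\Lambda=\kappa_2\ell$, with $\kappa_2$ so small that $(e\Lambda/D)^D\le n^{-4}$.

4. Let $\epsilon=n^{-2c}$ and $T=\lceil\epsilon^{-3}\rceil$, with $c$ so small that
$$T\le n^{\beta/16},\qquad 2e^{-\Lambda^2/(144\ell)}\le\epsilon^4. \tag{10}$$
In particular, $c<1/100$.

Let $f$ be the Taylor polynomial of the cosine of degree $D$. Set $F(\phi)=f(\phi)$ for $|\phi|\le\Lambda$, and $F(\phi)=\cos\phi$ otherwise. Taylor's theorem gives
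$$|F(\phi)-\cos\phi|\le n^{-4}\quad\text{for all }\phi. \tag{11}$$

Draw independently $x_1,\dots,x_n\sim N(0,I_\ell)$, secrets $w_{it}$ for $i\le n$ and $t\le T$, and a standard Gaussian matrix $X^{(0)}$. Put $\phi_{ijt}=\langle w_{it},x_j\rangle$. Declare each triple $(i,j,t)$ a *reset* independently with probability $\epsilon^4$, and define
$$X^{(t)}_{ij}=\begin{cases}\text{a fresh sample from }\omega&\text{at a reset},\\[2pt] \alpha\big(X^{(t-1)}_{ij}+\epsilon F(\phi_{ijt})\big)&\text{otherwise}.\end{cases} \tag{12}$$
Write $X=X^{(T)}$. Let $\Omega$ consist of the pairs $(i,j)$ for which, at some $t$, there is a reset or $|\phi_{ijt}|>\Lambda$. With $\gamma_t=\epsilon\alpha^{T-t+1}$, set
$$L_{ij}=\sum_{t=1}^T\gamma_tf(\phi_{ijt}),\qquad S=\mathscr P_\Omega(X-L),\qquad M=L+S. \tag{13}$$
Unrolling (12) gives
$$X-M=\alpha^T\mathscr P_{\Omega^c}X^{(0)},\qquad e^{-n^{2c}}\le\alpha^T\le e^{-n^{2c}/4}. \tag{14}$$

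### 2.3. Bounding the Behavior of $S$

**Lemma 11.** *With high probability, $\Omega$ has at most $n^{1-c}$ elements in every row and column.*

*Proof.* Fix a row and condition on its secrets. The events $(i,j)\in\Omega$ are independent over $j$, and $\phi_{ijt}\sim N(0,36\ell)$. By (10), each event has probability at most $2T\epsilon^4\le4\epsilon$.

For columns, note that $\|x_j\|_2^2\le2\ell$ for all $j$, except with probability at most $ne^{-\ell/8}\le1/n$. Condition on such an $x_j$. The events $(i,j)\in\Omega$ are independent over $i$. A coordinate of a uniform unit vector in $\mathbb R^\ell$ exceeds $u$ in absolute value with probability at most $2e^{-\ell u^2/2}$. Hence $\mathbb P\{|\phi_{ijt}|>\Lambda\mid x_j\}\le2e^{-\Lambda^2/(144\ell)}$, and again each event has probability at most $4\epsilon$.

In both cases, Hoeffding's inequality bounds the probability of more than $n^{1-c}$ events by $\exp(-2n(n^{-c}-4n^{-2c})^2)$. A union bound finishes the proof. □

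### 2.4. Bounding the Behavior of $L$

We write $\|h\|_{L^k}=(\mathbb E|h|^k)^{1/k}$.

*Gaussian Hypercontractivity* (see [20, Chapter 5]). If $h$ is a polynomial of degree at most $D$ in independent standard normal variables and $\nu\ge2$, then
$$\|h\|_{L^\nu}\le\nu^{D/2}\|h\|_{L^2}. \tag{15}$$

**Lemma 12.** *Let $\mathcal F$ be a space of functions of a random element $Z$, of dimension at most $R$. Suppose that $\|h\|_{L^\nu}\le B\|h\|_{L^2}$ on $\mathcal F$, where $B=n^{\beta/8}$. For independent copies $Z_1,\dots,Z_n$, let*
$$E=\{(h(Z_1),\dots,h(Z_n)):h\in\mathcal F\}.$$
*With high probability, $\|\mathscr P_Ee_i\|_2^2\le n^{\beta-1}$ for all $i$.*

*Proof.* Take an $L^2$-orthonormal basis $(h_k)$ of $\mathcal F$, and put $\Phi_{ik}=h_k(Z_i)$. Since $\nu\ge4$,
$$\mathbb E\|n^{-1}\Phi^T\Phi-I\|_F^2\le R^2B^4/n=o(1).$$
Thus $\Phi^T\Phi\succeq(n/2)I$ with high probability. By Markov's inequality, all $|\Phi_{ik}|$ are at most $Bn^{2/\nu}$, except with probability at most $R/n$. On these events,
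$$\|\mathscr P_Ee_i\|_2^2=e_i^T\Phi(\Phi^T\Phi)^{-1}\Phi^Te_i\le2RB^2n^{4/\nu-1}\le n^{\beta-1}.\qquad\square$$

**Lemma 13.** *With high probability, $L$ satisfies (1) with $r=n^\beta$, and $\|L\|_F\le n^{1+\beta}$.*

*Proof.* Each row of $L$ consists of the values at $x_1,\dots,x_n$ of a polynomial of degree at most $D$. These polynomials form a space of dimension $\binom{\ell+D}{D}\le(2e\ell/D)^D\le R$. As $\nu^{D/2}\le R$, inequality (15) allows us to apply Lemma 12. The row space of $L$ lies in the resulting $E$, which proves the bound for $V$.

Each column of $L$ consists of the values at $(w_{i1},\dots,w_{iT})$, $i\le n$, of a function
$$Y=\sum_t\gamma_th(w_t),$$
where $h$ is an even polynomial of degree at most $D$. These functions also form a space of dimension at most $R$.

Since $D$ is even, $h$ agrees on the sphere with a homogeneous polynomial of degree $D$. Write a standard Gaussian vector as $\zeta w$, where the scalar $\zeta>0$ is independent of the secret $w$. By homogeneity and (15),
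$$\|\zeta^D\|_{L^\nu}\|h(w)\|_{L^\nu}\le\nu^{D/2}\|\zeta^D\|_{L^2}\|h(w)\|_{L^2}.$$
Therefore $\|h(w)\|_{L^\nu}\le R\|h(w)\|_{L^2}$. Apply this to $h-\mathbb Eh$. The triangle inequality, the Cauchy–Schwarz inequality, and independence give
$$\|Y\|_{L^\nu}\le|\mathbb EY|+R\sqrt{T\operatorname{Var}Y}\le2R\sqrt T\,\|Y\|_{L^2}\le n^{\beta/8}\|Y\|_{L^2}.$$
Lemma 12 now proves the bound for $U$.

Finally, $\mathbb Eg^{2k}\le2^kk!$. So for $\phi\sim N(0,36\ell)$,
$$\|f(\phi)\|_{L^2}\le\sum_{k\le D}\Big(\frac{(72\ell)^k}{k!}\Big)^{1/2}\le(D+1)(72e\ell/D)^{D/2}\le R.$$
Hence $\mathbb E\|L\|_F^2\le n^2T^2R^2\le n^{2+\beta/4}$, and Markov's inequality applies. □

### 2.5. Bounding the Advantage of a Circuit

**Lemma 14.** *Under Assumption 3, no circuit of size $n^{C+3}$ distinguishes $[X]_{3b}$ from $[G]_{3b}$ with advantage at least $n^{-1/2}$.*

*Proof.* Suppose that $\mathcal D$ is such a circuit.

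*Intermediate distributions.* Call the update of row $i$ at time $t$ *ideal* if each $F(\phi_{ijt})$ in (12) is replaced by the cosine of a fresh uniform angle. Order the $nT$ updates first by time and then by row. Let $X^{\langle k\rangle}$ be the final matrix when the first $k$ updates are ideal. Then $X^{\langle0\rangle}=X$. By Lemma 9, an ideal update preserves the standard Gaussian law of a row, so $X^{\langle nT\rangle}$ has the law of $G$.

For some $k$, the circuit therefore distinguishes the roundings of $X^{\langle k-1\rangle}$ and $X^{\langle k\rangle}$ with advantage at least $n^{-1/2}/(nT)\ge2n^{-2}$. Let the $k$th update be that of row $i$ at time $t$.

In both distributions, all earlier updates of this row are ideal. Hence the variables $g_j=X^{(t-1)}_{ij}$ are independent and standard normal. They are also independent of the $x_j$, the other rows, and all randomness used from this update onward. The two distributions differ only in whether the update uses
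$$Y_j=g_j+\epsilon F(\langle w_{it},x_j\rangle)\qquad\text{or}\qquad Y_j=g_j+\epsilon\cos\theta_j. \tag{16}$$
The secret $w_{it}$ occurs nowhere else.

*Reduction.* Given $n$ samples $(x_j,\psi_j)$, draw $Y_j$ from the density $k_{\psi_j}$ of Lemma 10. Use $m=\lceil2/c\rceil$, so that $\epsilon^m\le n^{-4}$. Generate all other variables of the process independently, complete (12), and run $\mathcal D$.

If the samples are planted, regard their secret as $w_{it}$ and condition on it and on the $x_j$. By (8) and (11), the law of $(Y_j)_{j\le n}$ is within total variation $O(n^{-3})$ of the first alternative in (16). If the samples are null, each $\psi_j$ has the law of $\theta_j+\xi_j$ modulo $2\pi$. By (8), the law is then within $O(n^{-3})$ of the second alternative.

*Implementation.* To sample $Y_j$, round $\psi_j$ to a dyadic grid of mesh about $n^{-6}$. Choose an interval of the same mesh in $[-n,n]$ from a hard-wired table of probabilities, and add a uniform offset. By the last statement of Lemma 10, this costs $O(n^{-4})$ in total variation for each $j$. The table has $O(n^{13}\log n)$ bits.

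Read the $x_j$ to $3n$ binary places, and hard-wire the auxiliary random variables to the same precision in a random circuit. Except with exponentially small probability, all these variables are at most $n$ in absolute value, and no $|\phi_{i'jt'}|$ lies within $2^{-n}$ of $\Lambda$. On each of its pieces, $F$ has derivative bounded by $e^\Lambda=n^{O(1)}$. The final matrix can thus be computed to within $2^{-n}$ in every entry.

This accuracy gives the correct rounding except with negligible probability. Indeed, an entry of any $X^{\langle k\rangle}$ is an affine function, with slope at least $\alpha^T$, of its initial Gaussian value or of its last sample from $\omega$. Its density is therefore at most $\alpha^{-T}\epsilon^{-4}$. The map $[\cdot]_{3b}$ has at most $2^{6b+2}$ discontinuities. By (14), the probability that some entry is within $2^{-n}$ of one of them is at most $2^{-n/2}$.

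Since $T,\ell,D\le n$, the whole simulation has size at most $n^{C_0}$ for large $n$, where $C_0$ is absolute. We obtain a circuit of size at most $n^{C+3}+n^{C_0}\le2^{a\ell}$ with CLWE advantage at least $2n^{-2}-O(n^{-3})\ge2^{-a\ell}$. This contradicts Assumption 3. □

*Proof of Theorem 4.* Consider the event that some entry of $[X]_{3b}$ lies within $2^{-2b}$ of $2^{-b}\mathbb Z$. A circuit of size $n^3$ tests it. With $G$ in place of $X$, its probability is $O(n^22^{-b})$. By Lemma 14, its probability for $X$ is $o(1)$.

Outside this event, every entry of $X$ is at distance at least $2^{-2b}-2^{-3b}$ from $2^{-b}\mathbb Z$. By (14), with high probability $\|X-M\|_\infty\le ne^{-n^{2c}/4}$, which is smaller. Thus $[M]_b=[X]_b$ with high probability. Since $[X]_b$ is easily computed from $[X]_{3b}$, Lemma 14 gives (b).

Lemmas 11 and 13 give (a) with high probability. Conditioning on (a) changes the law of $M$ by $o(1)$ in total variation and so preserves (b). □

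## 3. The Proofs of Lemma 2, Theorem 5, and the Corollaries

### 3.1. Bounding the Behavior of $\|\mathscr P_QM\|_F$

*Warren's Inequality* [21]. If $m\ge N$, then $m$ real polynomials of degree at most two in $N$ variables take at most $(8em/N)^N$ sign patterns in $\{\pm1\}^m$.

**Lemma 15.** *For $0<\eta<1$, the matrices of Frobenius norm one in $\mathcal M(r,s)$ have an $\eta$-net of size at most $\binom{n^2}{s}(300/\eta)^{4nr+2s}$.*

*Proof.* Fix a support of size $s$. The corresponding sums are the image of a quadratic map in $N=2nr+s$ variables. Take $J$ unit matrices in this image with pairwise distances greater than $\eta$.

A random Gaussian hyperplane separates any given pair with probability at least $\eta/\pi$. By a union bound, there are $m=N+\lceil2\pi\eta^{-1}\log J\rceil$ hyperplanes on which the $J$ matrices have distinct sign patterns with no zeros. With $u=N^{-1}\log J$, Warren's inequality gives
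$$e^u\le8e(2+2\pi u/\eta)\le32e\pi\eta^{-1}e^{u/2}.$$
Hence $J\le(300/\eta)^{2N}$. A maximal separated set is a net, and we take the union over supports. □

*Proof of Lemma 2.* For one unit matrix, (3) with $\delta/2$ in place of $\delta$ fails with probability at most $2e^{-c_3\delta^2q}$, where $c_3$ is numerical [22, Section 5.3]. Apply this to the net of Lemma 15 with $\eta=\delta/(2n)$. Since $q\le n^2$ forces $\delta\ge1/n$, the logarithm of the size of the net is $O((nr+s)\log n)$, and a union bound applies. Passing to a nearest net point changes $nq^{-1/2}\|\mathscr P_QM\|_F$ by at most $n\eta=\delta/2$. □

### 3.2. Bounding the Error of a Sensing Scheme

*Proof of Theorem 5.* The tests below have size at most $n^{C'}$, where $C'$ depends only on $C$. Take $c$ and $M$ from Theorem 4 with this exponent. Testing the norms of $[M]_b$ shows that $\|M\|_\infty\le n$ and $\|M\|_F=(1+o(1))n$ with high probability. Part (a) follows from Lemma 2 and (5), since $n^{1+\beta}\le n^{2-c}$.

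For (b), let $W$ be either $M$ or $G$. Given $[W]_b$, run the scheme and answer its $t$th query by
$$y_t'=\langle[A_t]_{2b},[W]_b\rangle+\sigma z_t.$$
The first term is dyadic, so the digits read by the scheme can be computed from hard-wired digits of $\sigma z_t$. Accept if $\|\hat M-[W]_b\|_F\le u+n2^{-b}$.

When $\|W\|_\infty\le n$, the simulated and true answers after a common history are Gaussian, with variance $\sigma^2$ and means differing by at most $2n2^{-b}$. The two transcripts can therefore be coupled to agree except with probability $2n^32^{-b}/\sigma=o(1)$. Write $\hat M(W)$ for the output on true measurements of $W$. Theorem 4(b) gives
$$\mathbb P\{\|\hat M(M)-M\|_F\le u\}\le\mathbb P\{\|\hat M(G)-G\|_F\le u+2n2^{-b}\}+o(1). \tag{17}$$

On the right side, condition on the randomness of the scheme and the noise, and then successively on the values $\langle A_t,G\rangle$. Each $A_t$ is determined by the preceding information. By induction, the component of $G$ orthogonal to $A_1,\dots,A_q$ remains standard Gaussian on a space of dimension at least $p$, while $\hat M(G)$ is fixed.

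Among balls of a given radius, the centered ball has the largest standard Gaussian measure. So the probability on the right of (17) is at most $\mathbb P\{\chi_p\le u+2n2^{-b}\}$. The densities of the variables $\chi_p$ are uniformly bounded, and (6) follows.

Finally, $\mathbb P\{\chi_1\le1/10\}<0.08$. For $p\ge2$, the Chernoff bound gives $\mathbb P\{\chi_p\le\sqrt p/10\}\le(e/100)^{p/2}<0.08$. This proves the last claim. □

*Proof of Corollary 6.* Let the schemes have size at most $n^C$, and take $c$ from Theorem 5. For large $n$, we have $\rho\ge n^{-c}$ and $\sigma\ge2^{-n^c}$. Apply Theorem 5(b) and fix $M$ by averaging. □

*Proof of Corollary 7.* Choose $\kappa_0$ so small that the net of Lemma 15 for $\mathcal M(\kappa_0n,\kappa_0n^2)$, with $\eta=1/10$, has at most $e^{n^2/100}$ points. With high probability, $G$ has inner product at most $n/5$ with each of them, and $\|G\|_F=(1+o(1))n$. Then $G$ has inner product at most $0.31\|G\|_F$ with every unit matrix of this cone. Its distance from the cone is therefore at least $0.95\|G\|_F$.

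Given $[W]_b$, run the proposed circuit. Accept if its output has the required rank and sparsity and has residual at most $0.92\|[W]_b\|_F$. These checks have polynomial size, and we take $C'$ large enough to cover them. The test accepts $[G]_b$ with probability $o(1)$. Outside an event of probability $o(1)$, it accepts $[M]_b$ whenever the circuit succeeds. Theorem 4(b) completes the proof. □

## 4. Conclusion

Under exponential hardness of CLWE, the restricted isometry property for low-rank plus sparse matrices does not lead to efficient stable recovery. For each polynomial running time, there are incoherent instances that $O(n^{2-c}\log n)$ measurements determine, but that no scheme with that running time recovers stably from $n^2-1$ measurements. Some further hypothesis, such as a random support or a joint bound on rank and sparsity, is therefore needed for every efficient method, including (2) with any efficient choice of parameters.

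Three questions remain open. The first is whether one exponent $c$ works for all polynomial running times. The second is whether the lower bound holds for exactly noiseless measurements. The third is to locate the error density at which efficient recovery stops.
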